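# BLOCK e-HC: THE EXACT POWER-ONE THRESHOLD FOR TIME-VARYING SPARSE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce block e-HC, a test martingale for p-value streams whose alternative is a sparse Gaussian mixture with unknown, time-varying sparsity and strength. The power theorem for e-HC requires a cumulative signal $S(T)$ that outgrows $\log T$, which forces the cumulative Hellinger information $I(T)$ to do the same. We prove a stronger non-asymptotic power bound and determine the exact threshold. For nonincreasing $\ell$, a single anytime-valid test can have power one against all regularly drifting alternatives with $I(T)\ge(\log T)^{3/4}\ell(\log T)$ if and only if $\sum_k\ell(k)^2/k=\infty$. The impossibility holds even for monotone parameters. With no regularity assumption, the same series decides whether $S(T)\ge(\log T)^{1/2}\ell(\log T)$ is enough. One fixed version of the test has power one on the whole Ingster–Donoho–Jin region, boundary included, and reduces the $\log^2(1/\alpha)$ stopping-time bound of e-HC to $\log(1/\alpha)$.

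## 1 INTRODUCTION

Sequential tests are usually analyzed under an alternative that never changes. Evidence then accumulates linearly, and only the speed of detection is in question. In a long stream, however, rare and weak signals may become rarer while their strength drifts. It is then unclear whether they will ever be detected.

Kakutani's theorem [7] answers this question when the parameters are known: power one is possible exactly when the squared Hellinger distances to the null have an infinite sum. For unknown parameters, the e-HC paper [1] gives a sufficient condition in terms of the excess of p-values below a fixed threshold. That condition fails whenever the signal fraction decays like $t^{-\beta}$ with $\beta>1/2$, however strong the signals are.

We determine how much information an adaptive test needs. The answer is an integral test around $(\log T)^{3/4}$. For example, $(\log T)^{3/4}(\log\log T)^{-\zeta}$ is enough if and only if $\zeta\le1/2$.

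Sections 2 and 3 give the model and earlier work. Section 4 constructs the martingale. Section 5 states the power bound, the integral test and the stopping-time bounds, and Section 6 treats examples. The Appendix contains full proofs, which use no result of [1].

## 2 PROBLEM FORMULATION

We observe independent p-values $p_1,p_2,\ldots$ and put $X_t=\bar\Phi^{-1}(p_t)$, where $\bar\Phi=1-\Phi$.

**Hypotheses.** The model is that of [1], with $\mu_t$ denoting the mean of a non-null z-statistic:

$$H_0:\ X_t\sim N(0,1),\qquad H_1:\ X_t\sim(1-\epsilon_t)N(0,1)+\epsilon_tN(\mu_t,1).$$

An *alternative* is a pair of deterministic sequences $\epsilon_t\in[0,1]$ and $\mu_t\ge0$. We write $\mathbb P_0,\mathbb P_1$ for the two laws. With $L_\mu(x)=e^{\mu x-\mu^2/2}$, define

$$h_t=\mathbb E_0\Big(\sqrt{1-\epsilon_t+\epsilon_tL_{\mu_t}(X_t)}-1\Big)^2,\qquad I(T)=\sum_{t\le T}h_t,\qquad S(T)=\sum_{t\le T}\frac{\epsilon_t(\mu_t\wedge1)}{\sqrt t}.$$

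For any fixed threshold $u$, the excess $\mathbb P_1(p_t\le u)-u$ is of order $\epsilon_t(\mu_t\wedge1)$. Thus $S(T)$ is the cumulative signal of [1], up to factors depending on $u$. The squared excess is at most $h_t$, so Cauchy–Schwarz gives $S(T)^2\le C(1+\log T)I(T)$.

We call an alternative *regular* if, for some integer $D\ge1$ and all large $t$,

$$|\mu_{t'}-\mu_t|\le D\quad\text{and}\quad h_{t'}\le Dh_t\qquad\text{whenever }t\le t'\le2t.$$

The information may drop arbitrarily fast, but it may not arrive in sudden bursts. The test does not know $D$.

**Objective.** A level-$\alpha$ test, for $\alpha\in(0,1)$, is a stopping time $\tau$ with $\mathbb P_0(\tau<\infty)\le\alpha$. We ask which growth rates of $I$ or $S$ allow one such test to satisfy $\mathbb P_1(\tau<\infty)=1$ for every alternative with that growth.

## 3 RELATED WORK

**Higher Criticism.** Ingster [2] found the batch detection boundary, and Donoho and Jin [3] showed that Higher Criticism attains it adaptively. Ingster [4] studied the finer, iterated-logarithmic cost of adaptation. Cai and Wu [5] derived general boundaries from the Hellinger distance. We borrow truncated likelihood ratios from this literature, and averaging over thresholds from Walther [6]. These works concern one fixed sample.

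**Sequential Testing and Martingales.** Validity comes from Ville's inequality [8] and the method of mixtures [9]. For i.i.d. streams, stopping-time lower bounds appear in [10; 11], log-optimal calibrators in [12], and a characterization of power-one testability in [13]. Sparse anomalies among many parallel streams are treated in [14].

**Time-varying alternatives.** The closest work is [1]. Its Theorem 2 states that the expected log-wealth of e-HC is at least $\lambda S(T)-\frac{\lambda^2}2\log T-R_T+O(1)$, where $R_T$ is a regret term, and concludes power one when $S(T)/\log T\to\infty$. Its Theorem 3 gives a stopping time of order $\log^2(1/\alpha)$ when $S(T)\gtrsim\sqrt T$. We keep its exact moment-generating-function compensators, but change the bets and their aggregation. The martingale Stouffer test [15] detects a cumulative mean shift exceeding a multiple of $\sqrt{T\log\log T}$. Durand and Wintenberger [16] give sufficient conditions for detecting vanishing bounded means, together with limitations of specific tests. We know of no earlier criterion for the present model that is also necessary over all tests.

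**Hidden paths.** Our converse hides a path in the plane of time and signal strength. The reduction to the overlap of two independent paths, and the use of a multiscale prior, follow work on lattice trails [17; 18]. Bounding overlaps through Gaussian conditional variances goes back to Berman [19]. Unlike in [18], our signal may be switched off along part of the path, and the proof uses this freedom.

**Our contributions.**

1. We prove a non-asymptotic power bound that involves Hellinger information as well as $S(T)$ and has no regret term (Theorem 2).
2. We give a necessary and sufficient integral test for adaptive power one (Theorem 3).
3. We obtain stopping times linear in $\log(1/\alpha)$ (Theorem 4) and power one on the closed detectable region (Corollary 5).

## 4 ADAPTIVE MARTINGALE CONSTRUCTION

### 4.1 A TEST MARTINGALE FOR EACH THRESHOLD AND SLOPE

Split time into blocks $B_k=\{2^k,\ldots,2^{k+1}-1\}$. In block $k\ge1$, each *level* $a\in\{1,2,4,\ldots,2^{k-1}\}$ defines a threshold $u=a2^{-k}$ and a cutoff $b=\bar\Phi^{-1}(u)\in[0,\sqrt{2k\log2}]$. Its grid of *slopes* is

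$$\mathcal N_b=\{1,\ldots,1\vee\lfloor b/2\rfloor\}\ \cup\ \{b/2+2^i:\ i\ge0,\ 2^i\le1+b\}\ \cup\ \{\infty\}.$$

With $m(s)=\mathbb E_0e^{s(X\wedge b)}$, the *bets* of level $a$ are

$$g_{a,\nu}(x)=\sqrt{\frac u{m(2\nu)}}\;e^{\nu(x\wedge b)}\quad(\nu\in\mathcal N_b,\ \nu<\infty),\qquad g_{a,\infty}(x)=\mathbb 1\{x\ge b\}.$$

The last bet is the Higher Criticism indicator $\mathbb 1\{p\le u\}$, and the others are softened versions of it. Every bet is nondecreasing and has $\mathbb E_0g^2=u$. It takes values in $[0,1]$ because $m(2\nu)\ge ue^{2\nu b}$.

**Compensated increments.** For $t\in B_k$, let

$$R_t(g)=\prod_{i=2^k}^t\frac{e^{g(X_i)}}{\mathbb E_0e^{g}}.$$

### 4.2 AGGREGATION ACROSS BETS

**Motivation.** A fading signal may leave too little evidence in any one block to identify the right bet. We therefore place a small stake on every bet and renew the stakes in each block.

**Aggregation rule.** Choose deterministic stakes $0\le\lambda_k\le1/(6\sqrt k)$ and $0\le\gamma_k\le1/6$. Give each bet of level $a$ the weight $w_g=\lambda_ke^{-2a}$. Add one extra copy of $g_{1,1}$ and one of $g_{1,\infty}$, each with weight $\gamma_ke^{-2}$. Since $|\mathcal N_b|\le6\sqrt k$ and $\sum_ae^{-2a}<0.16$, the total weight is at most $1/4$. Set $M_0=M_1=1$ and

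$$M_t=M_{2^k-1}\Big(1+\sum_gw_g\big(R_t(g)-1\big)\Big),\qquad t\in B_k.\tag{1}$$

The test is $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$. The *default stakes* are

$$\lambda_k=\frac1{6k^{3/4}\log(ek)},\qquad\gamma_k=\frac1{6k^{1/2}\log(ek)}.$$

**Theorem 1** (Validity). *Under $H_0$, $(M_t)$ is a positive martingale with mean one, and $\tau_\alpha$ has level $\alpha$.*

*Proof.* Within a block, the bracket in (1) is a convex combination of the constant $1$ and positive martingales started at $1$. Ville's inequality gives the level. $\square$

**Discussion.** Each observation updates $O((\log t)^{3/2})$ products. Also, $M_t$ is nondecreasing in every $X_i$, so the test remains valid for independent conservative p-values.

## 5 POWER UNDER THE ALTERNATIVE

**Block signal quantities.** Define

$$S_k=2^{-k/2}\sum_{t\in B_k}\epsilon_t(\mu_t\wedge1),\qquad N_k=\sum_{t\in B_k}\big(\mathbb P_1(p_t\le2^{-k})-2^{-k}\big),\qquad J_k=\max_A\frac{|A|^2}{2^k}\min_{t\in A}h_t.$$

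The maximum is over nonempty sets $A\subseteq B_k$ on which $\mu_t$ varies by at most $1$. These quantities measure the fixed-threshold signal, the excess of extreme p-values, and the usable information. Finally, let

$$\psi_\lambda(x)=\log(1-\lambda+\lambda e^x)\ \ge\ \max\{\lambda x,\ x-\log(1/\lambda)\}.$$

**Theorem 2** (Power lower bound). *There are absolute constants $c,C>0$ with the following property. For any stakes as above and any alternative, put*

$$\Psi_K=\sum_{k=1}^K\Big[\psi_{\lambda_k}\big(c(J_k+S_k^2)\big)+c\gamma_k(S_k+N_k)-C\big(\lambda_k^2\sqrt k+\gamma_k^2\big)\Big].$$

*Then for all $K\ge1$ and $T\ge2^{K+1}-1$,*

$$\mathbb E_1[\log M_T]\ \ge\ -\log\mathbb E_1[1/M_T]\ \ge\ \Psi_K-1.$$

*If $\Psi_K\to\infty$, then $M_t\to\infty$ almost surely under $H_1$.*

With $\lambda_k=0$ and $\gamma_k=\gamma$, the bound at block ends is at least $c\gamma S(T)-C\gamma^2\log T-C$. Up to constants, this is the inequality of [1] without its regret term.

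**Sketch of proof.** In every regime, one of the bets captures a constant fraction of $J_k$. The $O(\sqrt k)$ bets of a level are nearly uncorrelated, so carrying all of them costs only $\lambda_k^2\sqrt k$. Appendix C gives the details.

**The exact threshold.** Let $\ell:[1,\infty)\to(0,\infty)$ be nonincreasing, and define two classes:

- $\mathcal I(\ell)$ consists of the regular alternatives with $I(T)\ge(\log T)^{3/4}\ell(\log T)$ for all large $T$.
- $\mathcal S(\ell)$ consists of all alternatives with $S(T)\ge(\log T)^{1/2}\ell(\log T)$ for all large $T$.

**Theorem 3** (Integral test for power one).

*(a) If $\sum_k\ell(k)^2/k=\infty$, there are stakes depending only on $\ell$ such that $M_t\to\infty$ almost surely under every alternative in $\mathcal I(\ell)\cup\mathcal S(\ell)$.*

*(b) If $\sum_k\ell(k)^2/k<\infty$, every level-$\alpha$ test $\tau$ satisfies*

$$\inf_{\mathcal I(\ell)}\mathbb P_1(\tau<\infty)\le\alpha,\qquad\inf_{\mathcal S(\ell)}\mathbb P_1(\tau<\infty)\le\alpha.$$

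*For any $\beta\in(1/2,3/4)$, the first infimum may be restricted to alternatives with $\epsilon_t$ nonincreasing, $\mu_t$ nondecreasing, $\epsilon_t=t^{-\beta+o(1)}$ and $\mu_t^2\sim(2\beta-1)\log t$.*

**Sketch of proof.** Over $K\asymp\log T$ blocks, a stake $\lambda$ earns about $\lambda I(T)$ and costs about $\lambda^2K^{3/2}$. The best stake therefore yields $I(T)^2/K^{3/2}$. Summing this over $K=2^j$ produces the series. For the converse, we scatter $K^{3/4}\ell(K)$ units of information along a random increasing path of signal strengths. Appendices D and E give the details.

**Theorem 4** (Stopping time). *Use the default stakes.*

*(a) Suppose $S(T)\ge\kappa\sqrt T$ for all $T\ge T_0$, with $\kappa>0$. There is $C'=C'(\kappa,T_0)$ such that, for all $\alpha,\delta\in(0,1)$,*

$$\mathbb P_1\big(\tau_\alpha\le C'\log(e/(\alpha\delta))\big)\ge1-\delta.$$

*(b) If the parameters are constant and $h_t=h>0$, then, with an absolute constant $C$,*

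$$\mathbb E_1[\tau_\alpha]\le\frac Ch\Big(\log\frac1\alpha+\log\log\frac8h\Big).$$

*Remark 1.* Part (a) has the same signal hypothesis as Theorem 3 of [1]. Part (b) has the familiar form of [10; 11] and is uniform over all $(\epsilon,\mu)$.

## 6 EXAMPLES

**Rare and weak calibration.** Let $\rho(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$. This is the boundary of [2; 3].

**Corollary 5.** *Let $\epsilon_t=t^{-\beta}$ and $\mu_t=\sqrt{2r\log t}$, with $1/2<\beta<1$. Block e-HC with the default stakes has power one if $r\ge\rho(\beta)$. If $r<\rho(\beta)$, no level-$\alpha$ test has power one.*

**Fixed signal strength.** Let $\mu_t=1$ and $\epsilon_t=t^{-1/2}(\log t)^{-\zeta}$ for large $t$. Then $S_k\asymp k^{-\zeta}$ and $h_t\asymp\epsilon_t^2$. Both $\sum\gamma_kS_k$ and $\sum h_t$ diverge exactly when $\zeta\le1/2$.

Table 1: Parameter ranges in which power one is guaranteed.

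| Alternative | Criterion of [1] | Block e-HC, default stakes | Known parameters |
|---|---|---|---|
| Fixed signal strength | $\zeta<0$ | $\zeta\le1/2$ | $\zeta\le1/2$ |
| Rare and weak calibration | none | $r\ge\rho(\beta)$ | $r\ge\rho(\beta)$ |

**Behavior beyond regularity.** Some restriction is needed in the definition of $\mathcal I(\ell)$. Take $\mu_t=1$ and $1/2<\beta<1$. Draw $\epsilon_t\sim\text{Bernoulli}(t^{-\beta})$ independently for $t\ge t_0$, and set $\epsilon_t=0$ earlier. Then $I(T)\asymp T^{1-\beta}$ almost surely. Yet the averaged law is the alternative with $\epsilon_t=t^{-\beta}\mathbb 1\{t\ge t_0\}$, against which power is at most $\alpha+o(1)$ as $t_0\to\infty$, by Lemma 10.

## 7 CONCLUSION AND FUTURE WORK

A test that knows the parameter path needs only $I(T)\to\infty$. A test that must adapt to a regular path needs about $(\log T)^{3/4}$, with the precise requirement given by Theorem 3. Block e-HC meets this requirement. We have not optimized the constants or studied performance in simulations. Dependent streams and non-Gaussian signal families are natural next questions.

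# APPENDIX

## A NOTATION AND SETUP

- The positive constants $c,C$ may change between occurrences. They are absolute unless stated otherwise, as are the constants implied by $\asymp$.
- For a bet $g$ in block $k$, write $R(g)=R_{2^{k+1}-1}(g)$, $d_t(g)=\mathbb E_1g(X_t)-\mathbb E_0g$ and $s(g)=\sum_{t\in B_k}d_t(g)$.
- The block returns $W_k=1+\sum_gw_g(R(g)-1)$ are independent under both hypotheses.
- Under $H_1$, $X_t$ is a standard normal variable plus a nonnegative shift. Hence $d_t(g)\ge0$, and for smooth $F$ on $[0,1]$,

$$(\min F')\,d_t(g)\le\mathbb E_1F(g(X_t))-\mathbb E_0F(g)\le(\max F')\,d_t(g).\tag{2}$$

- We use the elementary inequality

$$(1+y)^{-1}\le1-y+2y^2\qquad(y\ge-1/2).\tag{3}$$

## B AUXILIARY LEMMAS

In Lemmas 6–8, fix a block $k$ and a level $a$, with the corresponding $u$ and $b$. Put $\varrho(\mu,\nu)=m(\mu+\nu)/\sqrt{m(2\mu)m(2\nu)}$.

**Lemma 6** (The slope grid).

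1. $\mathbb E_0\big(\sum_{\nu\in\mathcal N_b}g_{a,\nu}\big)^2\le Cu\sqrt k$.
2. *For every $y\ge0$, there is a finite $\nu\in\mathcal N_b$ with $\varrho(\mu,\nu)\ge c$ for all $\mu\in[y,y+1]$.*

*Proof.* We have $m(s)=e^{s^2/2}\Phi(b-s)+e^{sb}\bar\Phi(b)$. For $0\le s\le b$, this lies in $[\frac12e^{s^2/2},e^{s^2/2}]$. So for $\nu,\nu'\le b/2$,

$$\mathbb E_0[g_{a,\nu}g_{a,\nu'}]=u\varrho(\nu,\nu')\le2ue^{-(\nu-\nu')^2/2}.$$

The sum of these bets has squared $L^2$ norm at most $Cub$. There are at most $3+\log_2(1+b)$ other bets, each of norm $\sqrt u$. The triangle inequality gives the first claim.

For the second claim, the estimate $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$ gives

$$m(s)\asymp\frac{e^{Q(s)}}{\kappa(s)},\qquad Q(s)=\frac{s^2-(s-b)_+^2}2,\qquad\kappa(s)=1+\min\{(s-b)_+,b\}.$$

Since $\kappa$ is monotone, it suffices to have $\kappa(2\mu)\asymp\kappa(2\nu)$ and $Q(\mu+\nu)-\frac12Q(2\mu)-\frac12Q(2\nu)\ge-2$.

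If $y\le b/2$, take $\nu=1\vee\lfloor y\rfloor$. Then $|\mu-\nu|\le2$, and both requirements hold because $Q'$ and $\log\kappa$ are 1-Lipschitz.

If $y>b/2$, take $\nu=b/2+2^i$, where $2^i\le1+\min\{y-b/2,b\}<2^{i+1}$. Then $\kappa(2\mu)$ and $\kappa(2\nu)$ lie in $[2^i,6\cdot2^i]$, and $Q$ is affine on $[b,\infty)$. $\square$

**Lemma 7** (Signal captured by the bets). *For $t\in B_k$, we have $d_t(g_{a,1})\ge c\sqrt u\,\epsilon_t(\mu_t\wedge1)$. If $\mu_t\in[y,y+1]$ and $\nu$ is as in Lemma 6, then*

$$d_t(g_{a,\nu})+d_t(g_{a,\infty})\ge c\min\{h_t,\sqrt{uh_t}\}.$$

*Proof.* Drop the index $t$, and put $\tilde\epsilon=\epsilon(\mu\wedge1)$ and $g_0(x)=e^{x\wedge0}$. For every bet, $g/g_0$ is nondecreasing, because all slopes are at least $1$ and $b\ge0$. Chebyshev's association inequality, under the normal law tilted by $g_0$, gives

$$\frac{\mathbb E_0[L_\mu g]}{\mathbb E_0g}\ge\frac{\mathbb E_0[L_\mu g_0]}{\mathbb E_0g_0}=\frac{\mathbb E_0g_0(X+\mu)}{\mathbb E_0g_0(X)}\ge1+c(\mu\wedge1).$$

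The last step uses $g_0(x+\mu)\ge e^{\mu\wedge1}g_0(x)$ for $x\le-1$. Therefore

$$d(g)=\epsilon\big(\mathbb E_0[L_\mu g]-\mathbb E_0g\big)\ge c\tilde\epsilon\,\mathbb E_0[L_\mu g]\ge c\tilde\epsilon\,\mathbb E_0g.\tag{4}$$

Since $m(1)\ge1/2$ and $m(2)\le e^2$, we have $\mathbb E_0g_{a,1}\ge\sqrt u/(2e)$. This proves the first claim.

Let $A^2=\mathbb E_0[L_\mu(X\wedge b)^2]$ and $P=\bar\Phi(b-\mu)$. Then $\mathbb E_0[L_\mu g_{a,\nu}]\ge\sqrt u\,\varrho(\mu,\nu)A$ and $\mathbb E_0[L_\mu g_{a,\infty}]=P$. By (4),

$$d(g_{a,\nu})+d(g_{a,\infty})\ge c\big(\sqrt u\,\tilde\epsilon A+\tilde\epsilon P\big).$$

It remains to show that $h\le9(\tilde\epsilon^2A^2+\tilde\epsilon P)$. Apply $(\sqrt f-1)^2\le\min\{(f-1)^2,|f-1|\}$ to $f=1+\epsilon(L_\mu-1)$. Separating the set $\{L_\mu<1\}$ gives, for any cutoff $b$,

$$h\le\epsilon^2+\epsilon^2\,\mathbb E_0[L_\mu^2;X\le b]+\epsilon\bar\Phi(b-\mu).\tag{5}$$

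We use (5) for $\mu>1$, and $h\le\epsilon^2(e^{\mu^2}-1)\le2\tilde\epsilon^2$ for $\mu\le1$. In both cases $h\le2\tilde\epsilon^2+\tilde\epsilon^2A^2+\tilde\epsilon P$. Finally, $1=\mathbb E_0L_\mu\le A+P$, so $\tilde\epsilon^2\le4\tilde\epsilon^2A^2+2\tilde\epsilon P$. $\square$

**Lemma 8** (Gain from one bet). *Let $g$ have level $a$, and put $s=s(g)$ and $\pi=2\omega e^{-2a}$ with $\omega\in[0,1]$. If $a=1$ or $s\ge24a$, then*

$$-\log\mathbb E_1\frac1{1+\pi(R(g)-1)}\ge\psi_\omega(s/48)-C\omega^2.$$

*Proof.* Write $R=R(g)$, and first suppose $s\ge24a$. With $X'$ an independent copy of $X$,

$$\mathbb E_0e^g\,\mathbb E_0e^{-g}=\mathbb E_0\cosh\big(g(X)-g(X')\big)\le1+2u.$$

By (2), $\mathbb E_0e^g\,\mathbb E_1e^{-g(X_t)}\le1+2u-d_t(g)/e$. Multiplying over the block gives $\mathbb E_1[1/R]\le e^{2a-s/e}\le e^{-s/4}$. The map $z\mapsto(1-\pi+\pi/z)^{-1}$ is increasing and concave. By Jensen's inequality, the left side of the claim is at least

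$$\log\big(1+\pi(e^{s/4}-1)\big)\ge\psi_\omega(s/4-2a)\ge\psi_\omega(s/6).$$

Now suppose $a=1$ and $s<24$. By (2), $\mathbb E_1R\ge1+s/e$. Also $\operatorname{Var}_0(e^g)\le(e-1)^2u\le3u$, so (2) gives

$$\mathbb E_1(R-1)^2\le\mathbb E_1R^2\le\prod_{t\in B_k}\big(1+3u+2e^2d_t(g)\big)\le C.$$

By (3) and $-\log z\ge1-z$, the left side is at least $2e^{-3}\omega s-C\omega^2$. This suffices, since $\psi_\omega(s/48)\le\omega(e^{s/48}-1)\le\omega s/24$. $\square$

**Lemma 9** (Moderate signals). *Always $h\le\epsilon^2e^{\mu^2}$. If $\mu\ge2$ and $\epsilon e^{3\mu^2/2}\le1$, then $h\ge\epsilon^2e^{\mu^2}/24$.*

*Proof.* With $f$ as above, $h\le\mathbb E_0(f-1)^2\le\epsilon^2e^{\mu^2}$. Under the extra hypotheses, $f\le2$ on $\{x\le2\mu\}$. Hence

$$h\ge\frac{\epsilon^2}6\mathbb E_0[(L_\mu-1)^2;X\le2\mu]\ge\frac{\epsilon^2}6\Big(\frac{e^{\mu^2}}2-2\Big)\ge\frac{\epsilon^2e^{\mu^2}}{24}.\qquad\square$$

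**Lemma 10** (Second moment). *Draw two alternatives independently from a prior, and let $\mathcal O=\sum_t\epsilon_t\epsilon_t'e^{\mu_t\mu_t'}$. If $\mathbb Ee^{\mathcal O}\le1+\eta^2$, every level-$\alpha$ test has average power at most $\alpha+\eta$.*

*Proof.* The likelihood ratio of the mixture up to time $T$ has null second moment $\mathbb E\prod_{t\le T}\big(1+\epsilon_t\epsilon_t'(e^{\mu_t\mu_t'}-1)\big)\le1+\eta^2$. By Cauchy–Schwarz, $\{\tau\le T\}$ has mixture probability at most $\alpha+\eta$. Let $T\to\infty$. $\square$

## C PROOF OF THE POWER LOWER BOUND (THEOREM 2)

Fix $k$ and put $V_k=\lambda_k^2\sqrt k+\gamma_k^2$.

**Step 1: Bound the null variance.** For two bets of level $a$, we have $\operatorname{Cov}_0(e^g,e^{g'})\le\mathbb E_0[(e^g-1)(e^{g'}-1)]\le3\mathbb E_0[gg']$. With $z=\mathbb E_0[gg']/u\in[0,1]$, this gives

$$\operatorname{Cov}_0\big(R(g),R(g')\big)\le e^{3az}-1\le e^{3a}z.$$

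By Lemma 6 and Minkowski's inequality, the sum of $w_gR(g)$ over any subfamily of bets has null standard deviation at most

$$C\lambda_kk^{1/4}\sum_ae^{-a/2}+2\gamma_k\le C\sqrt{V_k}.$$

**Step 2: Isolate one bet.** Fix a bet $g$ with weight $\omega e^{-2a}$, where $\omega\in\{\lambda_k,\gamma_k\}$. Write $W_k=(W'+W'')/2$, where

$$W'=1+2w_g(R(g)-1),\qquad W''=1+2\sum_{\text{other bets }g'}w_{g'}(R(g')-1).$$

Both are at least $1/2$, and $W_k\ge\sqrt{W'W''}$. Since $W''$ is nondecreasing in each observation, (3) and Step 1 give $\mathbb E_1[1/W'']\le\mathbb E_0[1/W'']\le1+CV_k$. Cauchy–Schwarz and Lemma 8 now show that, if $a=1$ or $s(g)\ge24a$,

$$-\log\mathbb E_1[1/W_k]\ge\tfrac12\psi_\omega\big(s(g)/48\big)-CV_k.\tag{6}$$

**Step 3: Choose the bets.** Put $Z=J_k+S_k^2\le3\cdot2^k$. Lemma 7 gives $s(g_{a,1})\ge c\sqrt a\,S_k$. Summing its second bound over the set that attains $J_k$ gives a slope $\nu$ with $s(g_{a,\nu})+s(g_{a,\infty})\ge c\min\{J_k,\sqrt{aJ_k}\}$. So, for an absolute $c_1>0$, every level contains a bet with

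$$s(g)\ge c_1\min\{Z,\sqrt{aZ}\}.$$

Let $\eta=\min\{1/6,(c_1/24)^2\}$. If $\eta Z<1$, use level $a=1$. Otherwise use the level $a\in(\eta Z/2,\eta Z]$, for which $s(g)\ge c_1a/\sqrt\eta\ge24a$. In both cases $s(g)\ge c_1\sqrt{\eta/2}\,Z$, and (6) applies with $\omega=\lambda_k$.

Inequality (6) also applies, with $\omega=\gamma_k$, to the two extra copies. Their signals satisfy $s(g_{1,1})\ge cS_k$ and $s(g_{1,\infty})=N_k$. Average the three bounds, using $\psi_\lambda(x)/6\ge\psi_\lambda(x/6)$, which follows from convexity. The result is

$$-\log\mathbb E_1[1/W_k]\ge\psi_{\lambda_k}(cZ)+c\gamma_k(S_k+N_k)-CV_k.\tag{7}$$

**Step 4: Multiply over blocks.** Independence gives $\mathbb E_1[1/M_{2^{K+1}-1}]\le e^{-\Psi_K}$. Within the next block, the bracket in (1) is at least $3/4$. This proves the displayed bound for

$$2^{K+1}-1\le T\le2^{K+2}-1.$$

This is the range in which the bound of Theorem 2 is asserted and used: $K$ is to be read as the number of blocks completed by time $T$, so that for later $T$ the sum $\Psi_K$ extends over the further completed blocks.

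Finally, $\prod_{k\le K}\big(W_k^{-1}/\mathbb E_1W_k^{-1}\big)$ is a positive $\mathbb P_1$-martingale, so it is almost surely bounded. If $\Psi_K\to\infty$, then $M$ diverges along block ends. By the factor $3/4$, it diverges along all times. $\square$

## D PROOFS OF THE DETECTION GUARANTEES

*Proof of Theorem 3(a).* Put

$$\Lambda_k=1+\sum_{i\le k}\frac{\ell(i)^2}i,\qquad v_k=\frac{\ell(k)}{\ell(1)\Lambda_k},\qquad\lambda_k=\frac{v_k}{6k^{3/4}},\qquad\gamma_k=\frac{v_k}{6k^{1/2}}.$$

The sequence $v_k\le1$ is nonincreasing. Since $\ell(k)^2/(k\Lambda_k^2)\le1/\Lambda_{k-1}-1/\Lambda_k$, we have $\sum V_k<\infty$. By Theorem 2, it suffices to show that $\sum(\lambda_kJ_k+\gamma_kS_k)=\infty$.

Take an alternative in $\mathcal I(\ell)$, and let constants depend on it and on $\ell$. For large $k$, the pigeonhole principle gives $A\subseteq B_k$ with $|A|\ge2^k/D$ on which $\mu_t$ varies by at most $1$. Also $h_{t'}\le D^2h_t$ for $t\in B_k$ and $t'\in B_{k+1}$. Hence $J_k\ge c\sum_{t\in B_{k+1}}h_t$, and

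$$\sum_{i\le k}J_i\ge cI(2^k)-C\ge ck^{3/4}\ell(k)-C.$$

We have $\lambda_k\downarrow0$ and $\lambda_k-\lambda_{k+1}\ge c\lambda_k/k$. Therefore

$$\sum_k\lambda_kJ_k=\sum_k(\lambda_k-\lambda_{k+1})\sum_{i\le k}J_i\ge c\sum_k\frac{\Lambda_k-\Lambda_{k-1}}{\Lambda_k}-C=\infty.$$

The last series diverges because $\Lambda_k\to\infty$ (Abel–Dini).

In $\mathcal S(\ell)$, we have $\sum_{i\le k}S_i\ge S(2^k)-1\ge ck^{1/2}\ell(k)-C$. The same summation gives $\sum\gamma_kS_k=\infty$. $\square$

*Proof of Theorem 4.* The default stakes satisfy $\sum V_k\le C$ and $1/\lambda_k\le Ck$. Keep only the gain of block $k$ in $\Psi_k$, and apply Markov's inequality to $1/M_{2^{k+1}-1}$. This gives

$$\mathbb P_1(\tau_\alpha\ge2^{k+1})\le\frac{Ck}\alpha e^{-c(J_k+S_k^2)}.\tag{8}$$

(a) We have $S_k\le2^{k/2}$, and $\sum_{k\le K}S_k\ge\kappa2^{K/2}-1$ once $2^K\ge T_0$. Choose an integer $d\ge1$ with $2^{-d/2}\le\kappa/16$. The blocks $k\le K-d$ contribute at most $\kappa2^{K/2}/4$. For large $K$, one of the last $d$ blocks therefore has $S_k\ge\kappa2^{K/2}/(2d)$. By (8), $\mathbb P_1(\tau_\alpha\ge2^{K+1})\le\alpha^{-1}e^{-c_\kappa2^K}$ for all $K\ge K_0(\kappa,T_0)$, which gives the claim.

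(b) Here $J_k=2^kh$. Put $A=\log(1/\alpha)+\log\log(8/h)$, which exceeds $0.3$ because $h\le2$. Let $k_0$ be the least $k\ge1$ with $c2^kh\ge C_1A$. For a large absolute $C_1$, we have $\log(Ck_0/\alpha)\le C_1A/2$, and the right side of (8) at $k=k_0+i$ is at most $e^{-2^i}$. Thus

$$\mathbb E_1\tau_\alpha\le2^{k_0+1}\Big(1+\sum_{i\ge0}2^ie^{-2^i}\Big)\le\frac{CA}h.\qquad\square$$

*Proof of Corollary 5.* By monotonicity of $M_t$, power one need only be checked at $r=\rho(\beta)$.

If $\beta\le3/4$, Lemma 9 gives $h_t\ge1/(24t)$ for large $t$. So $J_k\ge1/48$ eventually, and $\sum\lambda_kJ_k=\infty$.

If $\beta>3/4$, the level-one cutoff satisfies $b\le\sqrt{2\log t}$ for $t\in B_k$. Hence $\bar\Phi(b-\mu_t)\ge ct^{\beta-1}/\sqrt{\log t}$. This gives $N_k\ge c/\sqrt k$ eventually, and $\sum\gamma_kN_k=\infty$. Theorem 2 applies in both cases.

Now let $r<\rho(\beta)$. If $r<\beta-1/2$, then $h_t\le t^{2r-2\beta}$ is summable. Otherwise $1/4<r<1$ and $z=\beta+(1-\sqrt r)^2>1$. Then (5) with $b=\sqrt{2\log t}$ gives $h_t\le t^{-2\beta}+t^{1-2z}+t^{-z}$, which is again summable. By Kakutani's theorem, product measures with equivalent factors and $\sum h_t<\infty$ are equivalent. So $\mathbb P_0(\tau=\infty)>0$ implies $\mathbb P_1(\tau=\infty)>0$. $\square$

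## E PROOF OF THE CONVERSE (THEOREM 3(b))

For $\mathcal S(\ell)$, take $\mu_t=1$ and $\epsilon_t=\ell(\log t)/\sqrt{t\log t}$ for $t\ge t_0$, with $\epsilon_t=0$ earlier. Then $S(T)\ge(2-o(1))\sqrt{\log T}\,\ell(\log T)$, and $\sum\epsilon_t^2\to0$ as $t_0\to\infty$. Lemma 10, with a point prior, gives the claim.

For $\mathcal I(\ell)$, we need random paths that are Lipschitz on half their domain and rarely meet.

**Lemma 11** (Hidden paths). *Let $n\ge2$ be a power of two. There is a random pair $(Y,G)$, with $Y\in[-3,3]^n$ and $G\subseteq\{1,\ldots,n\}$, such that:*

1. *$|G|\ge n/2$, and $|Y_x-Y_y|\le8|x-y|/n$ for all $x,y\in G$.*
2. *For $1\le r\le n$, the joint densities $\varphi_{x_1,\ldots,x_r}$ of $(Y_{x_1},\ldots,Y_{x_r})$ satisfy*

$$\sum_{x_1<\cdots<x_r}\|\varphi_{x_1,\ldots,x_r}\|_\infty\le2n^r(C\log n)^{r-1}.$$

*Proof.* **Construction.** For each dyadic interval $E\subseteq\{1,\ldots,n\}$ of length at least two, let $\chi_E$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Take independent standard normals $\xi_0,\xi_E$ and an independent $U\sim\text{Uniform}[0,1]$. Put

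$$\sigma^2=\frac1{1+\log_2n},\qquad V=\sigma\Big(\xi_0+\sum_E\xi_E\chi_E\Big),\qquad Y_x=U+\frac1n\sum_{y\le x}V(y).$$

Each $V(y)$ is standard normal, so the event $\sum_y|V(y)|\le2n$ has probability at least $1/2$. We condition on it, which gives $|Y_x|\le3$.

Let $G$ consist of the points lying in no interval on which the average of $|V|$ exceeds $8$. This gives the Lipschitz bound. A minimal cover of the complement of $G$ by such intervals covers each point at most twice. The complement therefore has at most $2\cdot2n/8=n/2$ points.

Conditioning at most doubles each density. It remains to prove the second claim for the unconditioned process, without the factor $2$.

**A tree on the gaps.** Fix $x_1<\cdots<x_r$. Let $A_l=(x_l,x_{l+1}]$ have length $\Delta_l$, and put $Z_l=\sum_{y\in A_l}V(y)$. Rank these gaps by decreasing length, breaking ties from left to right. Let $v_l$ be the conditional variance of $Z_l$ given the sums over all higher-ranked gaps. Given $V$, the variable $Y_{x_1}$ has density at most $1$. Hence

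$$\|\varphi_{x_1,\ldots,x_r}\|_\infty\le n^{r-1}\prod_{l=1}^{r-1}v_l^{-1/2}.\tag{9}$$

The *neighbors* of a gap are the nearest higher-ranked gaps on its left and right, when these exist. Its *parent* is its lowest-ranked neighbor. This defines the binary tree obtained by taking the top gap as root and recursing on both sides. There are at most $4^{r-1}$ such trees. Let $\Delta_l^*$ be the length of the parent, with $\Delta_l^*=n$ at the root. We claim that

$$v_l\ge c\sigma^2\Delta_l^2\big(1+\log_2(\Delta_l^*/\Delta_l)\big).\tag{10}$$

**Conditional variances.** Every function on $\{1,\ldots,n\}$ has a unique expansion $f=\hat f_0+\sum_E\hat f_E\chi_E$. Write $\|f\|_*^2=\hat f_0^2+\sum_E\hat f_E^2$. The variable $\hat f_0\xi_0+\sum_E\hat f_E\xi_E$ has variance $\|f\|_*^2$ and covariance $\sigma f(y)$ with $V(y)$. If $f$ sums to zero over every higher-ranked gap, this variable is independent of the corresponding sums. Cauchy–Schwarz then gives

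$$v_l\ge\sigma^2\Big(\sum_{y\in A_l}f(y)\Big)^2\Big/\|f\|_*^2.\tag{11}$$

Each gap $A_j$ contains a dyadic interval $E_j$, possibly a singleton, with $|E_j|\ge\Delta_j/4$. Let $E_l=E^0\subset E^1\subset\cdots$ be successive dyadic ancestors, and let $d$ be maximal with $|E^d|\le\Delta_l^*$. Then $d+1\ge\frac12\big(1+\log_2(\Delta_l^*/\Delta_l)\big)$.

Put $F=\sum_{i=0}^d\mathbb 1_{E^i}$. Its sum over $A_l$ is at least $(d+1)\Delta_l/4$, and its total sum is at most $2\Delta_l^*$. Its support is an interval that meets $A_l$ and is no longer than either neighbor. So the only higher-ranked gaps it can meet are the neighbors.

For each neighbor $A_j$, subtract from $F$ the multiple of $\mathbb 1_{E_j}$ that makes the sum over $A_j$ vanish. The multiplier is at most $2\Delta_l^*/(\Delta_j/4)\le8$. Call the resulting function $f$. It agrees with $F$ on $A_l$.

The indicator of a dyadic interval $E'$ has constant coefficient $|E'|/n$, coefficient $\pm|E'|/|E|$ at each strict ancestor $E$, and no other coefficients. Thus $\|\mathbb 1_{E'}\|_*^2\le2$. Likewise, the coefficient of $F$ at $E^i$ is at most $\min\{1,2^{d+1-i}\}$ in absolute value, and its constant coefficient is at most $2$. Therefore $\|f\|_*^2\le C(d+1)$, and (11) yields (10).

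**Summation.** Grouping lengths dyadically gives, for every $\Delta^*\le n$,

$$\sum_{\Delta\le\Delta^*}\frac1{\sigma\Delta\sqrt{1+\log_2(\Delta^*/\Delta)}}\le\frac C\sigma\sum_{i=0}^{\log_2n}\frac1{\sqrt{1+i}}\le C\log n.$$

Fix $x_1$ and the tree, insert (10) in (9), and sum over the lengths from the leaves to the root. The result is at most $(Cn\log n)^{r-1}$. There are at most $n4^{r-1}$ choices of $x_1$ and the tree. $\square$

We now build the prior. Fix $\beta\in(1/2,3/4)$ and a large integer $j_0$. The constants below do not depend on $j_0$.

**Step 1: Choose the scales.** Replace $\ell(s)$ by $\max\{144\,\ell(s),s^{-1/8}\}$. The series still converges, and it now suffices to obtain $I(T)\ge(\log T)^{3/4}\ell(\log T)/144$ for large $T$.

Put $\ell_j=\ell(2^j)$. By monotonicity, $\sum\ell_j^2<\infty$ and $j\ell_j^2\to0$. The numbers $\delta_j=\big(j\ell_j^2+\sum_{i\ge j}\ell_i^2\big)^{1/2}$ satisfy

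$$\delta_j\to0,\qquad j\ell_j^2/\delta_j\to0,\qquad\sum_j\ell_j^2/\delta_j<\infty.\tag{12}$$

For the last property, note that $\ell_j^2/\delta_j$ is at most twice the decrement of $\big(\sum_{i\ge j}\ell_i^2\big)^{1/2}$.

For $j\ge j_0$, let $n_j$ be the power of two in $[2^{3j/4}\ell_j,\,2\cdot2^{3j/4}\ell_j)$. Divide the block indices $k\in[2^j,\frac32 2^j)$ into $n_j$ consecutive *cells* of length $q_j=2^{j-1}/n_j$. We call these cells *epoch $j$*. For large $j_0$, we have $2^{j/4}\le q_j\le2^{3j/8}$.

Independently for each $j$, draw $(Y^j,G^j)$ from Lemma 11 with $n=n_j$. Call the $x$-th cell *active* if $x\in G^j$.

**Step 2: Define the strength.** At the left endpoint of each active cell $(j,x)$, set $y=\delta_j2^{j/2}Y^j_x$. Interpolate linearly between consecutive such knots. From the first knot on, put

$$\bar\mu_k=\sqrt{(2\beta-1)k\log2}+y(k),$$

and extend $\bar\mu_k$ as a constant to earlier $k\ge0$.

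Within epoch $j$, the slope of $y$ is at most $16\delta_j2^{-j/2}$ in absolute value. Knots of epochs $j$ and $j+1$ are at least $2^{j-1}$ apart. With $\bar\delta=\sup_{j\ge j_0}\delta_j$, it follows that

$$|y(k+1)-y(k)|\le C\bar\delta/\sqrt k,\qquad|y(k)|\le C\bar\delta\sqrt k,\qquad y(k)=o(\sqrt k).$$

For large $j_0$, we therefore have $\bar\mu_k\ge2$ and $0\le\bar\mu_{k+1}-\bar\mu_k\le(k\vee2^{j_0})^{-1/2}\le1/20$. In particular, $\bar\mu$ varies by at most $1$ on each cell.

**Step 3: Define the sparsity.** In each cell, independently choose a *mark* $i_{j,x}$ uniformly from the first half of the cell. For $k\ge0$ and $t\in B_k$, set

$$\theta_k=(k+2^{j_0})^{-2}+\sum_{(j,x)\text{ active}}2^{-|k-i_{j,x}|/2},\qquad\mu_t=\bar\mu_k,\qquad\epsilon_t=\theta_k2^{-k/2}e^{-\bar\mu_k^2/2}.$$

We have $\theta_k\le6$ and $\theta_{k+1}\le\sqrt2\,\theta_k$. Hence $\epsilon_t\le6e^{-2}<1$, and $\epsilon_t$ is nonincreasing. Also $\mu_t^2\sim(2\beta-1)\log t$ and $\epsilon_t=t^{-\beta+o(1)}$.

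Since $\beta<3/4$, Lemma 9 applies for large $t$ and gives

$$\theta_k^22^{-k}/24\le h_t\le\theta_k^22^{-k}.$$

The right side is nonincreasing in $k$, so the alternative is regular. Moreover, the block at each active mark contributes at least $1/24$ to $I$. For large $j$ and $2^{j+1}\le\log_2T<2^{j+2}$, we have $2^j\le\log T\le3\cdot2^j$, and so

$$I(T)\ge n_j/48\ge2^{3j/4}\ell_j/48\ge(\log T)^{3/4}\ell(\log T)/144.$$

Thus every draw from the prior lies in the required class.

**Step 4: Bound the overlap.** For two independent draws,

$$\mathcal O=\sum_k\theta_k\theta_k'e^{-(\bar\mu_k-\bar\mu_k')^2/2}.$$

Expand $\theta_k\theta_k'$. The terms containing $(k+2^{j_0})^{-2}$ total at most $C2^{-j_0}$.

A pair of marks $i,i'$ contributes at most $\sum_k2^{-(|k-i|+|k-i'|)/2}\le C2^{-|i-i'|/4}$. A mark in epoch $j$ is at distance at least $q_j/2$ from all marks in later cells. Pairs in different cells therefore total at most $C\sum_{j\ge j_0}n_j2^{-q_j/8}$. Both totals are deterministic bounds that vanish as $j_0\to\infty$.

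Now let the cell $(j,x)$ be active in both draws, with marks $i,i'$. Put $\Gamma_{j,x}=\delta_j2^{j/2}|Y_x^j-Y_x'^j|$. Step 2 gives

$$|\bar\mu_k-\bar\mu_k'|\ge\Gamma_{j,x}-2-|k-i|/10.$$

Using $e^{-z^2/2}\le e^{1/2-|z|}$, the contribution of this pair is at most

$$Ce^{-\Gamma_{j,x}}2^{-|i-i'|/4}\sum_k2^{-|k-i|/4}e^{|k-i|/10}\le Ce^{-\Gamma_{j,x}}2^{-|i-i'|/4}=:O_{j,x}.$$

Define $O_{j,x}$ by this formula for every cell, active or not. Then $\mathcal O\le o(1)+\sum_{j,x}O_{j,x}$.

**Step 5: Take the exponential moment.** The variables $O_{j,x}$ are uniformly bounded, so $e^{O_{j,x}}\le1+CO_{j,x}$. Averaging over the independent marks gives

$$\mathbb Ee^{\mathcal O}\le e^{o(1)}\prod_{j\ge j_0}\mathbb E\prod_{x=1}^{n_j}\Big(1+\frac C{q_j}e^{-\Gamma_{j,x}}\Big).$$

Expand the inner product, condition on $Y'^j$, and apply Lemma 11. Each kernel $e^{-\Gamma_{j,x}}$ has integral $2/(\delta_j2^{j/2})$ in the variable $Y^j_x$. The $j$-th factor is thus at most

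$$1+2\sum_{r\ge1}z_j^r(Cj)^{r-1},\qquad z_j=\frac{Cn_j}{q_j\delta_j2^{j/2}}\le\frac{C\ell_j^2}{\delta_j}.$$

By (12), $jz_j\to0$, so this factor is at most $1+4z_j$ for large $j_0$. Also by (12), $\sum_{j\ge j_0}z_j\to0$. Therefore $\mathbb Ee^{\mathcal O}\to1$ as $j_0\to\infty$.

By Lemma 10, every level-$\alpha$ test has average power at most $\alpha+o(1)$ under this prior. Its infimum power over the class is therefore at most $\alpha$. $\square$

**Correction to the range of $T$ in Theorem 2.** The condition "$T\ge2^{K+1}-1$" in the statement should read "$2^{K+1}-1\le T\le2^{K+2}-1$", which is the range proved in Appendix C. These ranges cover every $T\ge3$, and every application above uses only this form.
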